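# Conditional coverage of stable algorithms at all levels: a square-root bound and a necessary logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the empirical distribution of leave-one-out residuals estimates the distribution of the prediction error, given an i.i.d. training sample of size $n$. Suppose that the response has a bounded conditional density and that the algorithm is $\eta$-stable in the sense of Steinberger and Leeb. We show that the expected Kolmogorov distance is at most an absolute constant times $n^{-1/2}+\sqrt{\eta}\,\log^{1/2}(e/\eta)$. We also show that a logarithmic factor is unavoidable. Even with independent Gaussian errors, there are symmetric $\eta$-stable algorithms for which this distance is at least of order $n^{-1/2}+\sqrt{\eta}\,\log^{1/4}(e/\eta)$. Both bounds carry over to the conditional coverage error of leave-one-out prediction intervals, maximized over all quantile levels. The exact power of the logarithm remains open.

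## 1. Introduction

### 1.1 Overview

A prediction interval for a response $y_0$, given a feature vector $x_0$, is usually calibrated once and then used many times. Its coverage probability given the training sample is therefore the quantity of interest.

For intervals built from leave-one-out residuals, Steinberger and Leeb (2020, 2023) reduce the control of this probability to that of a Kolmogorov distance. Theorem 1 of the first reference bounds the expected distance by a term of order $(1/n+\eta)^{1/3}$, where $\eta$ measures stability. That bound also involves the tails of the noise and of the estimation error.

At a single point, the two distribution functions differ by $O(n^{-1/2}+\sqrt\eta)$ on average (Bousquet and Elisseeff, 2002). For i.i.d. observations, passing from one point to the supremum costs only a constant. It is natural to ask whether the same holds for leave-one-out residuals.

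We show that it does not. For responses with a bounded conditional density, the worst-case price of the supremum is a factor on $\sqrt\eta$ of order at least $\log^{1/4}(e/\eta)$ and at most $\log^{1/2}(e/\eta)$.

### 1.2 Leave-one-out prediction intervals

Let $z_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=0,\dots,n$, be i.i.d. with law $P$, where $n\ge2$. Write $T_n=(z_i)_{i=1}^n$, and write $T_n^{[i]}$ for $T_n$ without $z_i$.

The predictor $\hat m_n(\cdot)$ is computed from $T_n$, and $\hat m_n^{[i]}(\cdot)$ is computed from $T_n^{[i]}$. Both are arbitrary measurable rules. In particular, $\hat m_n^{[i]}$ may ignore a whole fold containing $i$, so that $k$-fold cross-validation is included.

Put $\hat u_i=y_i-\hat m_n^{[i]}(x_i)$. Let $\hat q_\alpha=\hat u_{(\lceil n\alpha\rceil)}$ for $0<\alpha\le1$, and let $\hat q_0=-\infty$. The prediction intervals are
$$PI_{\alpha_1,\alpha_2}(T_n,x_0)=\hat m_n(x_0)+(\hat q_{\alpha_1},\hat q_{\alpha_2}],\qquad 0\le\alpha_1<\alpha_2\le1 .$$

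### 1.3 Conditional coverage probability

We measure the coverage error by
$$\mathcal E_n=\sup_{0\le\alpha_1<\alpha_2\le1}\big|P\big(y_0\in PI_{\alpha_1,\alpha_2}(T_n,x_0)\mid T_n\big)-(\alpha_2-\alpha_1)\big| .$$
A bound on $\mathcal E_n$ allows the levels to depend on the data. For instance, one may report the shortest interval with $\alpha_2-\alpha_1=1-\alpha$ (cf. Amann et al., 2025, Remark 3.5).

## 2. Finite samples

### 2.1 The class of distributions

**(C1′)** For every $P\in\mathcal P$ there is a constant $b_P<\infty$ such that, given $x_0$, the response $y_0$ has a Lebesgue density bounded by $b_P$.

Condition (C1) of Steinberger and Leeb (2020) asks that $y_0=m_P(x_0)+u_0$, where $m_P$ is the regression function and $u_0$ is independent of $x_0$ with bounded density $f_{u,P}$. It implies (C1′) with $b_P=\|f_{u,P}\|_\infty$.

### 2.2 The stability condition

Let $\eta\in(0,1]$. We call the predictor *$\eta$-stable* with respect to $\mathcal P$ if
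$$\sup_{P\in\mathcal P}\ \frac1n\sum_{i=1}^nE_P\Big[\big(b_P|\hat m_n(x_0)-\hat m_n^{[i]}(x_0)|\big)\wedge1\Big]\le\eta .$$
This is the condition of Steinberger and Leeb, required only on average over $i$.

### 2.3 Coverage error and Kolmogorov distance

Define
$$\hat F_n(t)=\frac1n\sum_{i=1}^n1\{\hat u_i\le t\},\qquad \tilde F_n(t)=P(y_0-\hat m_n(x_0)\le t\mid T_n).$$

**Lemma 1.** *If $\tilde F_n$ is continuous, as it is under (C1′), then*
$$\|\hat F_n-\tilde F_n\|_\infty\le\mathcal E_n\le2\|\hat F_n-\tilde F_n\|_\infty .$$

*Proof.* The conditional coverage probability equals $\tilde F_n(\hat q_{\alpha_2})-\tilde F_n(\hat q_{\alpha_1})$. By continuity,
$$\|\hat F_n-\tilde F_n\|_\infty=\max_i\max\Big\{\frac in-\tilde F_n(\hat u_{(i)}),\ \tilde F_n(\hat u_{(i)})-\frac{i-1}n\Big\}=\sup_{0<\alpha\le1}|\tilde F_n(\hat q_\alpha)-\alpha| .$$
The triangle inequality gives the upper bound, and $\alpha_1=0$ gives the lower bound. ∎

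### 2.4 The upper bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $\mathcal P$ satisfies (C1′) and the predictor is $\eta$-stable with respect to $\mathcal P$, then for every $P\in\mathcal P$,*
$$E_P\|\hat F_n-\tilde F_n\|_\infty\le C\Big(\frac1{\sqrt n}+\sqrt{\eta\log(e/\eta)}\Big).$$

For comparison, Theorem 1 of Steinberger and Leeb (2020) assumes (C1) and a symmetric algorithm. For $L>1$ and $\mu\in\mathbb R$, its bound is
$$P(|u_0|>L)+P(|m_P(x_0)-\hat m_n(x_0)-\mu|>L)+3\Big(L\|f_{u,P}\|_\infty\Big(\frac1{2n}+3\eta\Big)\Big)^{1/3}+\sqrt{\frac1n+6\eta}.$$
The first term is at least $1/2$ unless $L\|f_{u,P}\|_\infty>1/4$. Hence this expression is never of smaller order than $(1/n+\eta)^{1/3}$, and our Theorem 1 implies that bound up to an absolute constant.

### 2.5 A logarithm is necessary

**Theorem 2.** *Let $f$ be a bounded density with mean zero that is bounded away from zero on some interval. Under $P$, let $x_0$ be uniform on $[0,1]$, and let $y_0$ be independent of $x_0$ with density $f$. There is a constant $c_f>0$ such that, for every $n\ge2$ and $\eta\in(0,1]$, some symmetric algorithm, applied to $T_n$ and to the samples $T_n^{[i]}$, satisfies*
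$$\|f\|_\infty E_P|\hat m_n(x_0)-\hat m_n^{[i]}(x_0)|\le\eta\quad\text{for all } i,\qquad \|f\|_\infty E_P|\hat m_n(x_0)|\le\sqrt\eta,$$
*and*
$$E_P\|\hat F_n-\tilde F_n\|_\infty\ge c_f\Big(\frac1{\sqrt n}+\sqrt\eta\,\log^{1/4}(e/\eta)\Big).$$

Here (C1) holds with $m_P=0$, and $f$ may be Gaussian or uniform. The algorithm is stable even without truncation at $1$, and its estimation error is small. Light tails and a bounded estimation error therefore do not remove the logarithm.

### 2.6 A bound for arbitrary distributions

One ingredient of the proof of Theorem 1 needs neither a density nor stable predictions. Let $\tilde F_n^{[i]}$ be defined like $\tilde F_n$, with $\hat m_n^{[i]}$ in place of $\hat m_n$. Let $\hat F_n^{(i)}$ be $\hat F_n$ recomputed after $z_i$ has been replaced by an independent copy. Set
$$\gamma_n=\frac1n\sum_{i=1}^nE_P\|\tilde F_n-\tilde F_n^{[i]}\|_\infty,\qquad \zeta_n=\frac1n\sum_{i=1}^nE_P\|\hat F_n-\hat F_n^{(i)}\|_\infty .$$

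**Theorem 3.** *For every distribution $P$ and every predictor,*
$$\frac{\zeta_n}2-\gamma_n\le E_P\|\hat F_n-\tilde F_n\|_\infty\le\gamma_n+2\sqrt{\zeta_n+4\gamma_n}.$$

## 3. Asymptotics

We now let the dimension $p_n$, the class $\mathcal P_n$ and the algorithm depend on $n$. The growth of $p_n$ is unrestricted.

**Theorem 4.**

1. *Let $\mathcal P_n$ satisfy (C1′), and let the predictor be $\eta_n$-stable with respect to $\mathcal P_n$. If $\eta_n\to0$, then $\sup_{P\in\mathcal P_n}E_P\mathcal E_n\to0$. If $\eta_n=O(1/(n\log n))$, then this supremum is $O(n^{-1/2})$.*
2. *Let $P$ be as in Theorem 2, and let $\eta_n\in(0,1]$ satisfy $n\eta_n\sqrt{\log n}\to\infty$. Then there are symmetric $\eta_n$-stable predictors with $\sqrt n\,E_P\mathcal E_n\to\infty$.*
3. *Along any sequence of distributions and predictors with $\gamma_n\to0$, we have $E\|\hat F_n-\tilde F_n\|_\infty\to0$ if and only if $\zeta_n\to0$.*

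*Proof.* Part 1 follows from Lemma 1 and Theorem 1, and Part 3 from Theorem 3. For Part 2, by Lemma 1 and Theorem 2 it suffices that $n\eta_n\log^{1/2}(e/\eta_n)\to\infty$. This quantity is at least $\sqrt n$ if $\eta_n>n^{-1/2}$, and at least $n\eta_n\sqrt{(\log n)/2}$ otherwise. ∎

In particular, stability with $\eta_n=1/n$ does not guarantee the rate $n^{-1/2}$ simultaneously at all levels.

Part 1 applies in every setting covered by Theorem 2 of Steinberger and Leeb (2020). These include their examples of regularized M-estimators and James–Stein type predictors with $p_n/n\to\kappa\in(0,1)$.

## 4. Remarks

### 4.1 Related methods and results

- **Cross-validation.** Steinberger and Leeb (2023) treat $k$-fold residuals. Amann et al. (2025) prove asymptotic validity uniformly in the levels for stable, possibly asymmetric algorithms with stochastically bounded prediction error. They also cover discrete responses by inflating the intervals. Their result on the necessity of boundedness concerns interval length, so it is consistent with Theorem 4.
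- **Jackknife+.** Barber et al. (2021) control unconditional coverage. Liang and Barber (2025) give one-sided conditional guarantees for the jackknife+ and for full conformal prediction. Their bound for the uninflated jackknife+ involves the fourth root of a coefficient measuring stability under the addition of many observations.
- **Tools in the upper bounds.** The covariance identity (2) below underlies the second-moment bounds of Rogers and Wagner (1978), Devroye and Wagner (1979) and Bousquet and Elisseeff (2002). Lemma A.1 combines the replace-one argument of that literature with integration against a running maximum, as in the pathwise proofs of Doob's inequalities by Acciaio et al. (2013). The resampling semigroup and its spectral decomposition are standard (O'Donnell, 2014, Chapter 8). Ivanisvili et al. (2020) use such a semigroup to reduce vector-valued inequalities to sums of independent terms.
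- **Tools in the lower bound.** Bian and Barber (2023) use modular sums of the data to construct counterexamples to conditional coverage. Nested searches for a threshold are familiar from online learning (Littlestone, 1988). Our construction nests modular sums with geometrically growing moduli, and this growth is what keeps the algorithm stable.

### 4.2 Extensions

- Suppose the density bound in (C1′) holds only for $x_0$ outside a set of probability $\nu$. Then Theorem 1 remains true with $2\nu$ added. To see this, add independent uniform noise on $[0,1/b_P]$ to the responses whose features lie in that set, but only when forming residuals and prediction errors. This changes each of $\hat F_n$ and $\tilde F_n$ by at most $\nu$ in expected supremum norm. The proof then applies with the added noise regarded as part of $z_i$.
- We have not determined the exact worst-case power of the logarithm. Theorems 1 and 2 place it in $[1/4,1/2]$.
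- Theorem 2 concerns the supremum over all levels. It makes no claim about levels fixed in advance.

## Appendix A. Three maximal inequalities

We write $\lesssim$ for an inequality up to an absolute constant. The operator $E_i$ integrates out $z_i$ and holds all other variables fixed. The $E_i$ are commuting orthogonal projections in $L^2$. Let $z_1',\dots,z_n'$ be independent copies of the observations. A superscript $(j)$ means that $z_j$ has been replaced by $z_j'$.

**Lemma A.1.** *Let $G_1,\dots,G_n$ be distribution functions that depend measurably on independent variables $z_1,\dots,z_n$. Put $S=n^{-1}\sum_i(G_i-E_iG_i)$. Then*
$$E\|S\|_\infty^2\le\frac4n\sum_{i=1}^nE\|S-S^{(i)}\|_\infty .$$
*In particular, $E\|S\|_\infty^2\le4/n$ if each $G_i$ depends on $z_i$ only.*

*Proof.* The function $S$ is right-continuous and vanishes at $\pm\infty$. Let $M(v)=\sup_{t<v}S(t)\in[0,1]$. For $0<\ell<1$, let $\tau_\ell=\inf\{t:S(t)>\ell\}\in(-\infty,\infty]$.

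We have $\tau_\ell<v$ if and only if $M(v)>\ell$. By Fubini's theorem, every distribution function $G$ therefore satisfies
$$\int_0^1G(\tau_\ell)\,d\ell=1-\int M\,dG .$$
Moreover, $S(\tau_\ell)\ge\ell$ if $\ell<M(\infty)$, and $S(\tau_\ell)=S(\infty)=0$ otherwise. With $\bar G_i=E_iG_i$, this gives
$$\frac12M(\infty)^2\le\int_0^1S(\tau_\ell)\,d\ell=\frac1n\sum_i\Big(\int M\,d\bar G_i-\int M\,dG_i\Big).$$

Neither $\bar G_i$ nor $M^{(i)}$ depends on $z_i$, so
$$E\int M\,d\bar G_i=E\int M^{(i)}\,d\bar G_i=E\int M^{(i)}\,dG_i .$$
Since $|M^{(i)}-M|\le\|S^{(i)}-S\|_\infty$, we obtain $EM(\infty)^2\le\frac2n\sum_iE\|S-S^{(i)}\|_\infty$. The same argument applies to $-S$. Adding the two bounds proves the claim. ∎

The next lemma is a variant of the usual exponential-moment bound for a maximum. It allows an infinite index set.

**Lemma A.2.** *Let $\mathcal T$ be countable. For $t\in\mathcal T$, let $d_1(t),\dots,d_n(t)$ be martingale differences for a common filtration, with $|d_i(t)|\le1/\beta$ and conditional variances $V_i(t)$. Then for every real $N\ge1$,*
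$$E\sup_{t\in\mathcal T}\Big|\sum_id_i(t)\Big|\le\frac{\log(2N)}\beta+\beta\sum_iE\Big[\sup_{t\in\mathcal T}V_i(t)+\frac1N\sum_{t\in\mathcal T}V_i(t)\Big].$$

*Proof.* By monotone convergence, we may take $\mathcal T$ finite. Put $M_k(t)=\sum_{i\le k}d_i(t)$ and
$$Z_k=N+\sum_t\big(\cosh(\beta M_k(t))-1\big)\ge N .$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional expectation of $Z_k-Z_{k-1}$ given the past is at most
$$\beta^2\sum_t\cosh(\beta M_{k-1}(t))V_k(t)\le\beta^2Z_{k-1}\Big[\sup_tV_k(t)+\frac1N\sum_tV_k(t)\Big].$$
Use $\log Z_k-\log Z_{k-1}\le(Z_k-Z_{k-1})/Z_{k-1}$, take expectations and sum over $k$. The claim follows because $Z_0=N$ and $Z_n\ge\frac12\exp(\beta\sup_t|M_n(t)|)$. ∎

The third lemma bounds the maximal overlap of short intervals around the residuals.

**Lemma A.3.** *Assume (C1′) with $b_P=1$, and let $\lambda\in(0,1)$. Let $\mu_i\in\mathbb R$ and $w_i\in[\lambda,1]$ be functions of $T_n$ and of independent auxiliary randomness. Suppose that $(\mu_i,w_i)$ depends on $z_i$ only through $x_i$. Put $u_i=y_i-\mu_i$ and*
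$$\Delta_{ij}=|\mu_i-\mu_i^{(j)}|+|w_i-w_i^{(j)}|,\qquad \bar w=\frac1n\sum_iEw_i,\qquad \varepsilon=\frac1{n^2}\sum_{i\ne j}E[\Delta_{ij}\wedge1].$$
*Then*
$$E\sup_{t\in\mathbb R}\frac1n\sum_i1\{|t-u_i|\le w_i\}\lesssim\bar w+\sqrt{\frac{\bar w}{n\lambda}}+\sqrt{\varepsilon\log(2/\lambda)} .$$

*Proof.* **Grouping by length.** Let $\mathcal D$ be the set of powers of two in $[\lambda,1]$, so that $|\mathcal D|\le\log_2(2/\lambda)$. Fix two $4$-Lipschitz functions $\chi,\phi:\mathbb R\to[0,1]$ such that

- $\chi=1$ on $[1/2,1]$ and $\chi=0$ outside $(1/4,2)$;
- $\phi=1$ on $[-2,2]$ and $\phi=0$ outside $(-3,3)$.

For $\delta\in\mathcal D$ and $m\in\mathbb Z$, put
$$h_i=h_i(\delta,m)=\chi(w_i/\delta)\,\phi(u_i/\delta-m),\qquad X_{\delta,m}=\frac1n\sum_i(1-E_i)h_i(\delta,m).$$
For fixed $i$, the term $h_i(\delta,m)$ is nonzero for at most three values of $\delta$, and for at most six values of $m$ at each $\delta$.

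Let $m_\delta(t)$ be an integer nearest to $t/\delta$. Considering the $\delta$ with $w_i\in(\delta/2,\delta]$ shows that
$$1\{|t-u_i|\le w_i\}\le\sum_\delta h_i(\delta,m_\delta(t)).$$
The density bound gives, for all $t$,
$$\sum_\delta E_ih_i(\delta,m_\delta(t))\le\sum_\delta6\delta\,E_i\chi(w_i/\delta)\lesssim E_iw_i .$$
Hence the expectation in the lemma is at most a constant multiple of
$$\bar w+\sum_{\delta\in\mathcal D}\Big(\sum_mEX_{\delta,m}^2\Big)^{1/2}.\tag{1}$$

**Second moments.** For $i\ne j$, self-adjointness and commutation of the projections give
$$E\big[(1-E_i)h_i\cdot(1-E_j)h_j\big]=E\big[(1-E_j)h_i\cdot(1-E_i)h_j\big]=E\big[(h_i-h_i^{(j)})(h_j-h_j^{(i)})\big].\tag{2}$$
For the diagonal terms, $\sum_mEh_i^2\le6P(w_i>\delta/4)\le24Ew_i/\delta$. Consequently,
$$\sum_mEX_{\delta,m}^2\le\frac{24\bar w}{n\delta}+\rho_\delta,\tag{3}$$
where
$$\rho_\delta=\frac1{n^2}\sum_{i\ne j}E\Gamma_{ij}(\delta),\qquad \Gamma_{ij}(\delta)=\sum_m|h_i-h_i^{(j)}|\,|h_j-h_j^{(i)}| .$$

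**Summing over lengths.** We claim that $\sum_\delta\rho_\delta\lesssim\varepsilon$. Fix $i\ne j$ and put $\Gamma=\sum_\delta\Gamma_{ij}(\delta)\le36$. Only those $\delta$ contribute for which $\chi(w_i/\delta)+\chi(w_i^{(j)}/\delta)>0$. They form a set $\mathcal D_{ij}$ with at most six elements.

If $\Gamma_{ij}(\delta)\neq0$, then one of $u_i,u_i^{(j)}$ lies within $6\delta$ of one of $u_j,u_j^{(i)}$. On the event $\{\Delta_{ji}\le\Delta_{ij}\}$, this forces $|u_i-u_j^{(i)}|\le6\delta+2\Delta_{ij}$. Together with the Lipschitz bounds, we get
$$\Gamma\,1\{\Delta_{ji}\le\Delta_{ij}\}\lesssim\sum_{\delta\in\mathcal D_{ij}}\Big(\frac{\Delta_{ij}}\delta\wedge1\Big)\,1\big\{|y_i-\mu_i-u_j^{(i)}|\le6\delta+2\Delta_{ij}\big\}.$$

Each of $\mathcal D_{ij}$, $\Delta_{ij}$, $\mu_i$ and $u_j^{(i)}$ depends on $z_i$ at most through $x_i$. Condition on $x_i$ and on all variables other than $z_i$. By the density bound, the right-hand side has conditional expectation at most a constant times
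$$\sum_{\delta\in\mathcal D_{ij}}\Big(\frac{\Delta_{ij}}\delta\wedge1\Big)(\delta+\Delta_{ij})\lesssim\Delta_{ij}.$$
As $\Gamma\le36$, it follows that $E[\Gamma\,1\{\Delta_{ji}\le\Delta_{ij}\}]\lesssim E[\Delta_{ij}\wedge1]$. Since $\Gamma$ is symmetric in $i$ and $j$, exchanging them handles the complementary event. Summing over $i\neq j$ proves the claim.

Finally, insert (3) into (1). The terms $\sqrt{\bar w/(n\delta)}$ form a geometric series, and $\sum_\delta\sqrt{\rho_\delta}\le(|\mathcal D|\sum_\delta\rho_\delta)^{1/2}$. ∎

## Appendix B. Proofs of the upper bounds

Put $\bar F_n=n^{-1}\sum_i\tilde F_n^{[i]}$, and note that $\tilde F_n^{[i]}(t)=E_i1\{\hat u_i\le t\}$.

### B.1 Proof of Theorem 3

We have $E\|\bar F_n-\tilde F_n\|_\infty\le\gamma_n$. Since $\tilde F_n^{[j]}$ does not depend on $z_j$, the triangle inequality gives
$$\frac1n\sum_jE\|\tilde F_n-\tilde F_n^{(j)}\|_\infty\le2\gamma_n,\qquad\frac1n\sum_jE\|\bar F_n-\bar F_n^{(j)}\|_\infty\le4\gamma_n .$$
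The first inequality implies $\zeta_n\le2E\|\hat F_n-\tilde F_n\|_\infty+2\gamma_n$, which is the lower bound. The second, together with Lemma A.1 for $G_i(t)=1\{\hat u_i\le t\}$, gives $E\|\hat F_n-\bar F_n\|_\infty^2\le4(\zeta_n+4\gamma_n)$. This proves the upper bound. ∎

### B.2 Proof of Theorem 1

**Step 0: reductions.** After rescaling, $b_P=1$. Put
$$\Lambda=\log(e/\eta),\qquad\lambda=\sqrt{\eta\Lambda},\qquad s_0=\frac{\lambda}{n\eta}.$$
The map $\eta\mapsto\eta\log(e/\eta)$ increases from $0$ to $1$ on $(0,1]$. If $\lambda^2<1/n$, we enlarge $\eta$ until $\lambda^2=1/n$. It thus suffices to prove a bound $\lesssim\lambda$ when $\lambda^2\ge1/n$.

We may also assume that $\eta$ is below a small absolute constant, since otherwise the claim is trivial. Then $\lambda<1$, $s_0\le\Lambda\lambda<1$ and $\log(2/\lambda)\lesssim\Lambda$.

Let $\mu_i=\hat m_n^{[i]}(x_i)$ and, for $i\ne j$, let $D_{ij}=|\mu_i-\mu_i^{(j)}|\wedge1$. Since $\hat m_n^{[i]}$ does not use $z_i$, we may replace $x_i$ by $x_0$ when computing $ED_{ij}$. Apply the triangle inequality along the chain
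$$\hat m_n^{[i]},\quad \hat m_n,\quad \hat m_n^{[j]},\quad (\hat m_n)^{(j)},\quad (\hat m_n^{[i]})^{(j)} .$$
Each link is controlled by the stability condition, and so
$$\frac1{n^2}\sum_{i\ne j}ED_{ij}\le4\eta .\tag{4}$$

By (C1′), $E\|\bar F_n-\tilde F_n\|_\infty\le\eta$, and $\bar F_n$ is $1$-Lipschitz. Let $\xi$ be uniform on $[0,\lambda)$ and independent of everything else, and put $\mathcal T=\xi+\lambda\mathbb Z$. As $\hat F_n$ and $\bar F_n$ are monotone,
$$\|\hat F_n-\bar F_n\|_\infty\le\lambda+\sup_{t\in\mathcal T}|\hat F_n(t)-\bar F_n(t)| .$$
It remains to bound the expectation of the last supremum.

**Step 1: the smooth part.** Let $H$ be the uniform distribution function on $[0,1]$, and let
$$g(v)=1\{v\ge0\}-H(v)=(1-v)1\{0\le v\le1\}.$$
The function $g$ takes values in $[0,1]$, has integral $1/2$ and has total variation $2$. Hence
$$\int|g(v+\mu)-g(v+\mu')|\,dv\le2(|\mu-\mu'|\wedge1).\tag{5}$$
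Write $\hat F_n-\bar F_n=S+Q$, where
$$S(t)=\frac1n\sum_i(1-E_i)H(t-\hat u_i),\qquad Q=\frac1n\sum_ir_i,\qquad r_i(t)=(1-E_i)g(t-\hat u_i).$$
Since $H$ is $1$-Lipschitz with values in $[0,1]$,
$$\|S-S^{(j)}\|_\infty\le\frac1n+\frac1n\sum_{i\ne j}(D_{ij}+E_iD_{ij}).$$
Lemma A.1 and (4) give $E\|S\|_\infty^2\le4/n+32\eta\lesssim\lambda^2$.

**Step 2: resampling.** For $s\ge0$, define
$$\Pi_s^i=\prod_{j\ne i}\big(e^{-s}+(1-e^{-s})E_j\big),\qquad Q_s=\frac1n\sum_i\Pi_s^ir_i .$$
Then $\Pi_s^i\Pi_{s'}^i=\Pi^i_{s+s'}$. A change of variables shows that
$$(\log2)\,Q=\int_{s_0}^{2s_0}(Q-Q_s)\frac{ds}s+\int_{s_0}^1(Q_s-Q_{2s})\frac{ds}s+\int_1^2Q_s\frac{ds}s .\tag{6}$$
We bound the three integrals in turn.

The operator $\Pi_s^i$ has the following representation. Let the random set $A$ contain each index independently with probability $1-e^{-s}$. Obtain $T^*$ from $T_n$ by replacing the observations with index in $A$ by fresh independent copies. Let $\mu_i^*$ be the value, at the original $x_i$, of $\hat m_n^{[i]}$ computed from $T^*$. Put
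$$r_i^*(t)=(1-E_i)g(t-y_i+\mu_i^*).$$
Then $\Pi_s^ir_i=E[r_i^*\mid T_n]$, and $r_i^*$ does not depend on whether $i\in A$.

**Step 3: the first integral.** Let $s\in[s_0,2s_0]$, and put $w_i=\lambda\vee(|\mu_i-\mu_i^*|\wedge1)$. Replacing the observations with index in $A$ one at a time, we obtain from (4) that
$$\bar w=\frac1n\sum_iEw_i\le\lambda+\frac sn\sum_{i\ne j}ED_{ij}\le9\lambda .$$
For all $t$,
$$|g(t-y_i+\mu_i)-g(t-y_i+\mu_i^*)|\le w_i+1\{|t-\hat u_i|\le w_i\}.$$
By (5) and the density bound, applying $E_i$ to the left-hand side gives at most $2E_iw_i$. Jensen's inequality now yields
$$E\|Q-Q_s\|_\infty\le3\bar w+E\sup_t\frac1n\sum_i1\{|t-\hat u_i|\le w_i\}.$$

We apply Lemma A.3, with $A$ and the fresh copies as auxiliary randomness. The pair $(\mu_i,w_i)$ depends on $z_i$ only through $x_i$, and
$$\Delta_{ij}\wedge1\le2D_{ij}+\big(|\mu_i^*-(\mu_i^*)^{(j)}|\wedge1\big).$$
Given $A$, the last term is zero if $j\in A$ and has the law of $D_{ij}$ otherwise. Hence $\varepsilon\le12\eta$, and
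$$E\|Q-Q_s\|_\infty\lesssim\lambda+n^{-1/2}+\sqrt{\eta\Lambda}\lesssim\lambda .$$

**Step 4: the second integral.** We represent this integral as a conditional expectation of a martingale. Let $\theta_1,\dots,\theta_n$ be i.i.d. standard exponential and independent of everything else. Define
$$E_{<i}=\prod_{j:\theta_j<\theta_i}E_j,\qquad c_i=1\{s_0\le\theta_i\le1\}\frac{e^{\theta_i}}{n\theta_i},\qquad d_i(t)=c_i\,E_{<i}(1-\Pi^i_{\theta_i})\,r_i(t).$$
Given $\theta_i=s$, the average of the operator $E_{<i}$ over the other $\theta_j$ is $\Pi_s^i$. Therefore
$$E\Big[\sum_id_i(t)\Bigm|T_n\Big]=\int_{s_0}^1\big(Q_s(t)-Q_{2s}(t)\big)\frac{ds}s .\tag{7}$$

Condition on $\xi$ and the $\theta_j$, and reveal the observations in decreasing order of $\theta_j$. The term $d_i(t)$ depends only on $z_i$ and on observations revealed earlier, and $E_id_i(t)=0$. So the $d_i(t)$ are martingale differences. They satisfy $|d_i(t)|\le2e/(ns_0)=1/\beta$, where $\beta=\lambda/(2e\eta)$.

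To bound their conditional variances $V_i(t)=E_id_i(t)^2$, put
$$\psi_i(v)=E_{<i}(1-\Pi^i_{\theta_i})\,g(v+\mu_i),\qquad U_i=c_i^2\,E_i\int\psi_i(v)^2\,dv .$$
The function $\psi_i$ depends on $z_i$ only through $x_i$, and $V_i(t)\le c_i^2E_i\psi_i(t-y_i)^2$. The density bound and Fubini's theorem give, respectively,
$$\sup_tV_i(t)\le U_i,\qquad\int V_i(t)\,dt\le U_i .\tag{8}$$

Next we bound $EU_i$. Fix $v$, and let $\varphi=g(v+\mu_i)=\sum_J\varphi_J$ be the Hoeffding decomposition in the variables $z_j$, $j\ne i$. The components are orthogonal, and $\Pi_s^i\varphi_J=e^{-s|J|}\varphi_J$. Since $\int_0^\infty(1-e^{-sk})^2s^{-2}\,ds\le2k$ for $k\geq0$,
$$\int_0^\infty E\big[((1-\Pi_s^i)\varphi)^2\big]\frac{ds}{s^2}\le2\sum_J|J|\,E\varphi_J^2=\sum_{j\ne i}E(\varphi-\varphi^{(j)})^2 .$$
Integrate over $v$ and use (5). As $E_{<i}$ is a contraction in $L^2$, we obtain from (4) that
$$\sum_iEU_i\le\frac{2e}{n^2}\sum_{i\ne j}ED_{ij}\le8e\eta .$$

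By (8), the average of $\sum_{t\in\mathcal T}V_i(t)$ over $\xi$ is at most $U_i/\lambda$. Lemma A.2 with $N=1/\lambda$ therefore gives
$$E\sup_{t\in\mathcal T}\Big|\sum_id_i(t)\Big|\le\frac{\log(2/\lambda)}\beta+16e\beta\eta\lesssim\frac{\eta\Lambda}\lambda+\lambda=2\lambda .$$
By (7) and Jensen's inequality, the same bound holds for the expected supremum over $\mathcal T$ of the absolute value of the second integral in (6).

**Step 5: the third integral.** Let $s\in[1,2]$. By Step 2,
$$Q_s=\frac1{1-e^{-s}}\,E\Big[\frac1n\sum_{i\in A}r_i^*\Bigm|T_n\Big].$$
Given $(A,T^*)$, the observations $z_i$, $i\in A$, are i.i.d. with law $P$. For $i\in A$, the term $r_i^*$ is then a centered function of $z_i$ alone.

Now $g$ is a difference of two distribution functions. Apply the last assertion of Lemma A.1 to each of them, taking $G_i$ nonrandom for $i\notin A$. This gives $E\|Q_s\|_\infty\lesssim n^{-1/2}\le\lambda$.

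Steps 3 to 5 and (6) show that $E\sup_{t\in\mathcal T}|Q(t)|\lesssim\lambda$. Together with Steps 0 and 1, this proves the theorem. ∎

## Appendix C. Proof of Theorem 2

The algorithm has $R$ stages. Each stage moves a fraction of order $a$ of the residuals across one common random point, so the discrepancy there is of order $aR$. The stability coefficient is only of order $a^2R$.

**Parameters.** Let $G$ be the distribution function of $f$, and let $G_n$ be the empirical distribution function of $y_1,\dots,y_n$. Choose an interval $W_0=(w,w']$ on which $f\ge c_0>0$. Put $\delta_0=P(y_0\in W_0)$ and $K=\|f\|_\infty/c_0\ge1$. Define
$$R=\Big\lfloor\tfrac12\sqrt{\log_2(1/\eta)}\Big\rfloor,\qquad a=\sqrt{\frac\eta{16KR}},\qquad\delta_r=2^{-r}\delta_{r-1}\quad(1\le r\le R).$$
Then $\delta_R\ge\delta_02^{-R^2}\ge\delta_0\eta^{1/4}$. Hence there is an $\eta_0>0$, depending only on $f$, such that for $\eta\le\eta_0$,
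$$R\ge16K,\qquad\sum_{r=1}^R\frac a{\delta_r}\le1,\qquad aR^2\le1 .$$
It suffices to treat $\eta\le\eta_0$. For larger $\eta$, use the algorithm for $\eta_0$ and decrease $c_f$. Note that $aR$ is at least a positive constant, depending on $f$, times $\sqrt\eta\,\log^{1/4}(e/\eta)$.

If $n^{-1/2}>aR/16$, take the predictor that is identically zero. Khintchine's inequality, applied at a median of $G$, gives $E\|G_n-G\|_\infty\gtrsim n^{-1/2}$, which proves the claim in this case. From now on let $n^{-1/2}\le aR/16$. Then $(n-1)a\ge128/(aR^2)\ge1$.

**The algorithm.** Choose disjoint intervals $X_1,\dots,X_R\subset[0,1]$, where $X_r$ has length $a/\delta_r$. Given any finite sample $D$, put $W_0(D)=W_0$ and proceed as follows for $r=1,\dots,R$.

1. Cut $W_{r-1}(D)$ into $2^r$ left-open, right-closed cells, each of probability $\delta_r$ under $f$. Label them $0,\dots,2^r-1$ from left to right.
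2. Give each pair of $D$ in $X_r\times W_{r-1}(D)$ the label of the cell containing its response. Let $\sigma_r(D)$ be the sum of these labels modulo $2^r$. The empty sum is $0$.
3. Let $W_r(D)$ be the cell with label $\sigma_r(D)-1$ modulo $2^r$.

The predictor is
$$\hat m(x;D)=\sum_{r=1}^R\frac{2\delta_r}{c_0}\,1\{x\in X_r,\ \sigma_r(D)=0\}.$$
It is nonnegative and symmetric in $D$.

**The law of $\sigma_r$.** Let $\mathcal G_r$ be the $\sigma$-field generated by $z_1$, by all features in $T_n$, and by the responses whose features lie in $X_1\cup\dots\cup X_{r-1}$. For $D\in\{T_n,T_n^{[1]}\}$, the window $W_{r-1}(D)$ is $\mathcal G_r$-measurable.

Given $\mathcal G_r$, the probability that none of $z_2,\dots,z_n$ lies in $X_r\times W_{r-1}(D)$ is
$$\pi_r=(1-\delta_{r-1})^{\#\{2\le k\le n\,:\,x_k\in X_r\}} .$$
On the complementary event, $\sigma_r(D)$ is conditionally uniform. Hence
$$P(\sigma_r(D)=0\mid\mathcal G_r)\le2^{-r}+\pi_r,\qquad E\pi_r=(1-a2^r)^{n-1}\le2^{-r},\tag{9}$$
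where the last inequality uses $(n-1)a\ge1$. Because the empty sum is $0$, we also have
$$P(\sigma_r(T_n^{[1]})=0)\ge2^{-r}.\tag{10}$$
In particular, (9) gives
$$\|f\|_\infty E\hat m_n(x_0)\le\sum_r2Ka\cdot2^{1-r}\le4Ka\le\sqrt\eta .\tag{11}$$

**Stability.** Let $A_r=\{z_1\in X_r\times W_{r-1}(T_n^{[1]})\}$. These events are disjoint, and $P(A_r\mid T_n^{[1]})=a2^r$. If none of them occurs, deleting $z_1$ changes nothing. On $A_r$, only the stages $k\ge r$ can change.

For $k\ge r$ we have $A_r\in\mathcal G_k$, and $\pi_k$ is a function of $T_n^{[1]}$. So (9) gives
$$P(A_r,\ \sigma_k(D)=0)\le a2^r\cdot2^{1-k},\qquad D\in\{T_n,T_n^{[1]}\}.$$
The two predictors can differ on $X_k$ only if $\sigma_k$ vanishes for one of the two samples. Therefore
$$\|f\|_\infty E|\hat m_n(x_0)-\hat m_n^{[1]}(x_0)|\le\sum_{r=1}^R\sum_{k=r}^R2Ka\cdot2\cdot a2^{r+1-k}\le16Ka^2R=\eta .$$
By symmetry, the same bound holds for every deleted index.

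**The discrepancy.** Let $\tau$ be the right endpoint of $W_R(T_n)$. It belongs to $W_r(T_n)$ for every $r$. Let $B_{i,r}$ be the event that

- $z_i\in X_r\times W_{r-1}(T_n^{[i]})$,
- the label $\ell$ of $z_i$ at stage $r$ is not $0$, and
- $\sigma_r(T_n^{[i]})=0$.

For fixed $i$, these events are disjoint. By (10), $P(B_{i,r})\ge a(2^r-1)2^{-r}\ge a/2$.

On $B_{i,r}$ we have $W_{r-1}(T_n)=W_{r-1}(T_n^{[i]})$ and $\sigma_r(T_n)=\ell$. Thus $\tau$ lies in cell $\ell-1$, while $y_i$ lies in cell $\ell$. Each of these cells has length at most $\delta_r/c_0$, so
$$\hat u_i=y_i-2\delta_r/c_0\le\tau<y_i .$$
Since $\hat u_i\le y_i$ always holds, it follows that
$$E[\hat F_n(\tau)-G_n(\tau)]\ge\frac1n\sum_{i,r}P(B_{i,r})\ge\frac{aR}2 .$$

On the other hand, $E[\tilde F_n(\tau)-G(\tau)]\le4Ka\le aR/4$ by (11). Also $E\|G_n-G\|_\infty\le2n^{-1/2}\le aR/8$ by Lemma A.1. Altogether,
$$E\|\hat F_n-\tilde F_n\|_\infty\ge E[\hat F_n(\tau)-\tilde F_n(\tau)]\ge\frac{aR}8 .$$
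As $n^{-1/2}\le aR/16$, this proves the theorem. ∎
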